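\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{result}{Result}
\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calW}{\mathcal{W}}

\title{Nearly Tight I/O Bounds for Online Event Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \defn{online event-detection problem} (OEDP), a stream of $N$ keys arrives, and a key must be reported at the moment of its $T$th occurrence, where $T=\phi N$. With $M$ words of RAM and blocks of $B$ words, Bender et al.\ solved the problem with $O\bigl((\frac1B+\frac1{T-N/M})\log\frac NM\bigr)$ I/Os per item, provided that $\phi>1/M+\Omega(1/N)$.

We give nearly matching upper and lower bounds for all thresholds $2\le T\le N/2$. We assume one-word keys of $w$ bits with $3\log N\le w\le B$, a tall cache, and $N/M$ at least a large constant. Let $\lambda=1+\max\{T/B,B/T\}$. For any constant $\eta>0$, our randomized algorithm never errs and uses
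\[
O\Bigl(\min\Bigl\{1,\ \Bigl(\frac1B+\frac1T\Bigr)\Bigl(1+\log_\lambda\frac NM\Bigr)+2^{-(1-\eta)\phi Mw}\Bigr\}\Bigr)
\]
expected amortized I/Os per item on any fixed stream. Every algorithm that never errs obeys a cell-probe lower bound of the same form, with $\lambda w$ in place of $\lambda$ and $1+\eta$ in place of $1-\eta$.

In particular, let $T\ge B^{1+\delta}$ for a constant $\delta\in(0,1)$. Then the scanning cost $O(1/B)$ is achievable when $\phi\ge(1+\delta)\frac{\log B}{Mw}$, and it is not achievable when $\phi\le(1-\delta)\frac{\log B}{Mw}$. Our upper bound is deterministic for $\phi\ge3/M$, whereas deterministic algorithms need $\Omega(1)$ I/Os per item for $\phi\le1/(5M)$.
\end{abstract}

\section{Introduction}

A security monitor often has to act as soon as some address or host has been observed a prescribed number of times. When traffic is heavy, the counts do not fit in RAM, and there is no time to visit the disk for each observation.

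Bender, Berry, Farach-Colton, Johnson, Kroeger, Pandey, Phillips and Singh~\cite{OEDP} formalized this task as the \defn{online event-detection problem} (OEDP). The input is a stream $s_1,\dots,s_N$ of keys and an integer threshold $T=\phi N$. Step $t$ is an \defn{event} if $s_t$ is the $T$th occurrence of its key. The algorithm must decide whether step $t$ is an event before it receives $s_{t+1}$. Missed events, spurious reports and delays are all forbidden.

\subsection*{Earlier Work in External Memory}

In the external-memory model~\cite{AV}, RAM holds $M$ words and an I/O transfers a block of $B$ words. The main theorem of~\cite{OEDP} solves the OEDP deterministically, for $\phi>1/M+\Omega(1/N)$, at an amortized cost of
\begin{equation}\label{eq:old}
O\Bigl(\Bigl(\frac1B+\frac1{T-N/M}\Bigr)\log\frac NM\Bigr)
\end{equation}
I/Os per item. The algorithm keeps exact counts on disk. A Misra--Gries summary~\cite{MG} in RAM decides when they have to be consulted. Smaller thresholds are handled in~\cite{OEDP} by delaying reports or by assuming power-law counts. The same authors developed these ideas further in~\cite{SIGMOD,TODS}. To our knowledge, \eqref{eq:old} is still the best bound stated for immediate reporting on arbitrary streams. It leaves two questions.

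\paragraph{The logarithmic factor.}
One could store the counts in a faster dictionary. The tradeoff between insertions and membership queries has been studied in depth~\cite{BF,VZ,IP,CFS}. For example, Iacono and P\u{a}tra\c{s}cu~\cite{IP} achieve insertions in $O(x/B)$ I/Os and queries in $O(\log_xN)$ I/Os for $\max\{\log\log N,\log_MN\}\le x\le B$. This insertion cost still grows with $N$. Moreover, such a dictionary returns the last value stored under a key, whereas event detection needs the number of times the key was inserted. Can events be detected at the cost $O(1/B)$ of writing the stream to disk?

\paragraph{The smallest threshold.}
When $\phi<1/M$, the keys that are about to have an event may not fit in RAM. A hash table on disk still solves the problem with $O(1)$ expected I/Os per item. How small can $\phi$ become before this is the best one can do?

\subsection*{Results}

Keys are arbitrary $w$-bit words, and logarithms are binary. All our results assume
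\begin{equation}\label{eq:assume}
3\log N\le w\le B,\qquad M\ge B^{1+\gamma},\qquad N\ge c_0M,\qquad 2\le T\le N/2,
\end{equation}
where $\gamma>0$ is any constant and $c_0$ is a large absolute constant. Similar conditions on $B$ and $M$ appear in~\cite{IP}; the bound~\eqref{eq:old} does not need them. Define
\[
b=\phi Mw,\qquad \lambda=1+\max\Bigl\{\frac TB,\frac BT\Bigr\},\qquad
F(x)=\Bigl(\frac1B+\frac1T\Bigr)\Bigl(1+\log_x\frac NM\Bigr).
\]
A stream has at most $1/\phi$ events, so $b$ is the number of \emph{bits} of RAM per possible event. A \defn{Las Vegas} algorithm is correct for every stream and every outcome of its coins. Its cost is the expected number of I/Os per item on the worst stream fixed in advance.

Our main result improves both the cost and the range of~\eqref{eq:old}.

\begin{result}\label{res:upper}
Assume~\eqref{eq:assume}. For every constant $\eta>0$, the OEDP has a Las Vegas algorithm of cost
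$O\bigl(\min\{1,\ F(\lambda)+2^{-(1-\eta)b}\}\bigr)$.
If $\phi\ge3/M$, it has a deterministic algorithm of cost $O(F(\lambda))$.
\end{result}

Next we show that each term is needed. The lower bound holds in the cell-probe model, so it allows any hashing, compression or coding of the data.

\begin{result}\label{res:lower}
Assume~\eqref{eq:assume}. Every Las Vegas algorithm for the OEDP has cost
$\Omega\bigl(\min\{1,\ F(\lambda w)+2^{-b}/(1+b)\}\bigr)$.
If $\phi\le1/(5M)$, every deterministic algorithm has cost $\Omega(1)$.
\end{result}

The ratio $F(\lambda)/F(\lambda w)$ is at most $1+\log_\lambda w$. It is constant whenever $T$ and $B$ differ by a factor $w^{\Omega(1)}$, and it is always $O(\log\log N)$ when $w=O(\log N)$. The exponential terms agree up to a factor arbitrarily close to $1$ in the size of RAM. Together the two results answer both questions above.

\begin{result}\label{res:sharp}
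Assume~\eqref{eq:assume}, fix $\delta\in(0,1)$, and let $\mu=\min\{B,T\}$. The optimal Las Vegas cost of the OEDP is
\begin{enumerate}
\item[(a)] $\Theta(1/\mu)$ if $\phi\ge(1+\delta)\frac{\log\mu}{Mw}$ and either $T\ge B^{1+\delta}$ or $T\le B^{1-\delta}$;
\item[(b)] $\Omega\bigl(1/(\mu^{1-\delta}\log\mu)\bigr)$ if $\phi\le(1-\delta)\frac{\log\mu}{Mw}$;
\item[(c)] $o(1)$ as $N\to\infty$ if and only if $T\to\infty$ and $\phi Mw\to\infty$.
\end{enumerate}
\end{result}

In case (a), the factor $\log(N/M)$ in~\eqref{eq:old} disappears, and the threshold can be smaller than $1/M$ by a factor of about $w/\log\mu$.

\paragraph{Techniques and their origins.}
We keep the plan of~\cite{OEDP}: a structure in RAM limits the queries made to exact counts on disk. Our structure in RAM combines fingerprints, as in approximate membership filters~\cite{Bloom,CFGMW}, with short counters backed by slow memory, as in router counter architectures~\cite{SIPM}. The new step is to let a fingerprint and a countdown share one slot of about $b$ bits. As a key nears its event, bits move from the countdown to the fingerprint.

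The lower bounds of Section~\ref{sec:ram} adapt the counting argument for filters~\cite{CFGMW}. For $T\le B$, the logarithmic lower bound is a chronogram argument~\cite{FS} in the style of~\cite{VZ,IP}. For $T>B$, events are too rare for one I/O per event and time scale to give the bound. We show instead that a constant fraction of the stream's volume must be reread at every time scale.

\section{Preliminaries}\label{sec:prelim}

We write $n=N/T$ and $m=Mw$, so that $b=m/n$. The parameters are known to the algorithm, and $N$ is sufficiently large. By~\eqref{eq:assume}, $w$, $B$ and $M$ tend to infinity with $N$, and $B=o(M)$.

The algorithms use a small constant $\eps>0$ and set $k=\lfloor\eps M\rfloor$. Hidden constants may depend on $\eps$ and $\gamma$, with one exception: in a RAM bound of $O(k)$ words, the constant is absolute. The algorithms log the stream to disk at $O(1/B)$ I/Os per item.

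\paragraph{Misra--Gries summaries.}
After $s$ items, a Misra--Gries summary with $k$ counters~\cite{MG} underestimates the count of each key by at most $s/(k+1)$ and never overestimates it. A key without a counter has estimate $0$. An estimate rises only when its key arrives, and then by one.

\paragraph{Sorting and selection.}
Since $M\ge B^{1+\gamma}$, sorting $s\le M^{O(1)}$ records in $k$ words of RAM costs $O(1+s/B)$ I/Os~\cite{AV}. Selection by rank costs $O(1+s/B)$ I/Os for every $s$, by the median-of-medians algorithm~\cite{BFPRT}.

\paragraph{Shallow trees.}
A \defn{shallow tree} is a B-tree whose bottom three levels are on disk and whose other levels are in RAM. On $s$ keys it occupies $O(1+s/B^3)$ words of RAM. A search or insertion costs $O(1)$ I/Os. Scanning the tree, or building it from sorted input, costs $O(1+s/B)$ I/Os.

\paragraph{Perfect hashing.}
A set of $s$ keys has a bijection onto $\{1,\dots,s\}$ that is stored in $O(s+\log w)$ bits and constructed in $O(s+\log w)$ expected time~\cite{HT}. By restarting long runs, we can construct it in $O(k)$ words of RAM when $s\le k$. We map keys outside the set to arbitrary values in the same range.

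\section{Exact Counting With Few Queries}\label{sec:store}

This section describes the \defn{count store}, a deterministic structure that ingests the stream and returns the current count of any requested key. We assume $b\ge1$, so $n\le Mw\le MB$. The store is tuned for one query per $\tau$ items, where $1\le\tau\le B^2$. Put
\[
\lambda_\tau=1+\max\{\tau/B,\,B/\tau\},\qquad f=\lceil\lambda_\tau\rceil,\qquad
H_\tau=1+\log_{\lambda_\tau}\min\{N/M,\,B^2\}.
\]
We cut the stream into \defn{windows} of $L=\min\{N,MB^2\}$ items. A query adds the key's count in the current window to its count in the earlier windows.

\paragraph{The current window.}
We use a log-structured merge tree~\cite{LSM,Stepped}. A \defn{run} is a shallow tree of (key, count) pairs. Items collect in a RAM buffer, and each batch of $k$ items is sent to level $0$ as a run. Once a level has received $f$ runs, its contents are merged and sent to the next level as one run.

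If $\tau\le B$, a level merges each arriving run with its contents immediately, so it holds at most one run. If $\tau>B$, it keeps the runs separate until all $f$ have arrived.

\paragraph{The archive.}
Earlier windows are sorted only coarsely, in the spirit of deferred data structures~\cite{KMR,RW}. A shallow tree holds \defn{separators}, initially just $-\infty$. Each separator has a counter for its own occurrences. It also has an unsorted list of the archived items strictly between it and the next separator.

When a window ends and the stream continues, we discard its buffer and runs, sort its items, and add them to the archive in order. An item either increments a separator's counter or is appended to a list. When a list reaches $2T$ items, its median becomes a separator. The copies of the median go into the new counter, and the other items form two lists of at most $T$ items each.

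The first query for a key finds its archived count by reading a counter or scanning a list. We then save the key and this count in a second shallow tree, which answers later queries. At the end of each window we update the saved counts by a merge with the sorted window.

\paragraph{I/O complexity.}

\begin{lemma}\label{lem:store}
Let $b\ge1$ and $1\le\tau\le B^2$. If the count store receives $Q$ queries on $O(n)$ distinct keys, then it uses $O(k)$ words of RAM and
\[
O\Bigl((N+\tau Q)\Bigl(\frac1B+\frac1\tau\Bigr)H_\tau\Bigr)\text{ I/Os.}
\]
\end{lemma}

\begin{proof}
A run arriving at level $i$ represents $kf^i$ items, so there are $O(H_\tau)$ levels. If $\tau\le B$, each level costs $O(f/B)=O(1/\tau)$ I/Os per item and $O(1)$ per query. If $\tau>B$, we merge by sorting, and each level costs $O(1/B)$ per item and $O(f)=O(\tau/B)$ per query. Both cases meet the bound.

The archive is needed only if $N>MB^2$, in which case $L=MB^2$ and $T=N/n>B$. A list receives at least $T$ items between its creation and its split. Hence there are at most $n$ splits, of cost $O(T/B)$ each. Since a window is added in sorted order, we move to a different list or separator $O(n)$ times per window. Apart from splits, archiving a window and updating the saved counts therefore costs $O(L/B+n)=O(L/B)$. The $O(n)$ first queries cost $O(T/B)$ each, and later queries cost $O(1)$. The archive thus costs $O(N/B+Q)$ in total.

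All shallow trees together occupy $O(fH_\tau+(L+n)/B^3)$ words of RAM. We have $f=O(B)$ and $H_\tau=O(\log B)$, and $H_\tau=O(1)$ if $f\ge\sqrt B$. So $fH_\tau=O(B)$, and the trees occupy $o(M)$ words. The buffer and the working space take $O(k)$ words.
\end{proof}

\section{Event Detection With a Watch List}\label{sec:upper}

We continue to assume $b\ge1$. If $T<1/\eps$, then $N=O(n)$ and we can query every item. By Lemma~\ref{lem:store} with $\tau=T$, this costs $O(F(\lambda))$ per item. In the constructions below we therefore assume $T\ge1/\eps$.

Let $\Delta=\lfloor\eps T\rfloor$, and cut the stream into \defn{epochs} of $E=k\min\{\Delta,B\}$ items. We treat a key according to whether it is close to the threshold when the epoch begins.

\subsection{The watch list}

\paragraph{Layout.}
On disk we keep a sorted summary with at most $n'=\lceil N/\Delta\rceil=O(n)$ counters, maintained by the batched Misra--Gries rule of~\cite{Merge}. At the end of an epoch, we sort its items and add their counts to the summary. If more than $n'$ counters are positive, we subtract the $(n'+1)$st largest value from all of them and discard those that are no longer positive.

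Every key whose counter is now at least $T-3\Delta$ joins the \defn{watch list} $\calW$ permanently. The list is stored on disk in sorted order, with exact counts as of the start of the current epoch. A new member's count comes from one query to the count store. The counts of old members are updated by a merge with the sorted epoch.

In RAM we run a Misra--Gries summary with $k$ counters, restarted in every epoch. When a key's estimate first reaches $\Delta$ in an epoch, we query its count and \defn{pin} it. A pinned key is counted exactly in RAM until the epoch ends, and it is reported when its count becomes $T$.

\paragraph{Correctness and I/O complexity.}

\begin{lemma}\label{lem:watch}
At all times $|\calW|\le n/(1-3\eps)$. Pinning reports only events, and it reports every event of a key outside $\calW$. The construction uses $O(k)$ words of RAM, $O(n)$ queries, and $O(N/B+N/T)$ further I/Os.
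\end{lemma}

\begin{proof}
The summary on disk never overestimates. So a watched key has occurred at least $T-3\Delta\ge(1-3\eps)T$ times, which bounds $|\calW|$.

Subtracting a value $v$ lowers each counter by at most $v$ and their sum by at least $(n'+1)v$. The summary therefore underestimates by at most $N/(n'+1)<\Delta$. It follows that a key outside $\calW$ begins the epoch with count below $T-2\Delta$. If it has an event in the epoch, it occurs at least $2\Delta$ times in the epoch before that event. The error in RAM is at most $E/(k+1)<\Delta$, so by then the key is pinned. Pinned counts are exact.

At most $E/\Delta\le k$ keys are pinned per epoch, and there are at most $N/\Delta=O(n)$ pinnings overall. New members of $\calW$ account for $O(n)$ more queries. Each completed epoch costs $O((E+n)/B)$ further I/Os, and $n/B\le M=O(E/\min\{B,T\})$.
\end{proof}

It remains to detect the events of watched keys. If a step is flagged both in this way and by pinning, we report it once.

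\begin{theorem}\label{thm:det}
Assume~\eqref{eq:assume} and $\phi\ge3/M$. Then the OEDP can be solved deterministically with $O(F(\lambda))$ amortized I/Os per item.
\end{theorem}

\begin{proof}
Here $n\le M/3$, so the watched keys and their counts take at most $2M/(3-9\eps)$ words. For small $\eps$, they fit in RAM beside the other $O(k)$ words. We load them at the start of each epoch and count them exactly. Apply Lemma~\ref{lem:store} with $Q=O(n)$ and $\tau=\min\{T,B^2\}$. The cost per item is $O(F(\lambda))$ if $\tau=T$, and it is $O(1/B)$ if $\tau=B^2$.
\end{proof}

\subsection{The countdown filter}

Now suppose that $b_0\le b<3w$, where $b_0$ is a large constant depending on $\eps$. We represent each watched key by fewer than $b$ bits. For an absolute constant $c$ chosen below, let
\[
J=\lceil1/\eps\rceil,\qquad \ell=\Bigl\lfloor\frac{(1-c\eps)b}{J+1}\Bigr\rfloor,\qquad \rho=2^\ell .
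\]
For $0\le j\le J$, draw a \defn{fingerprint} function $\mathrm{fp}_j$ with $(J-j)\ell$ output bits from a universal family~\cite{CW}. Two distinct keys collide under $\mathrm{fp}_j$ with probability at most $\rho^{j-J}$. Each function takes $O(1)$ words.

\paragraph{Layout.}
At the start of an epoch, we scan $\calW$ in chunks of $k$ consecutive keys. For each chunk we keep its first key and a perfect hash function in RAM. These functions are built independently of the fingerprints. They map the universe to $|\calW|$ \defn{slots} in RAM, so that each slot receives exactly one watched key, its \defn{owner}. We write the owners to disk in slot order. If $\calW$ is empty, the filter is idle.

The \defn{slack} of a key is $T$ minus its current count. We \defn{arm} the slot of a key $x$ with slack $d$ as follows. If $d\le0$, the slot is switched off. Otherwise it stores
\begin{itemize}
\item the \defn{class} $j=\min\{J,\lfloor\log_\rho d\rfloor\}$,
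\item a \defn{countdown} with initial value $\min\{d,\rho^J\}$, in $(j+1)\ell$ bits, and
\item the fingerprint $\mathrm{fp}_j(x)$, in $(J-j)\ell$ bits.
\end{itemize}
All slots are armed during the scan. The scan costs $O(1+n/B)$ I/Os per epoch, which is within the bound of Lemma~\ref{lem:watch}.

In every class, the countdown and the fingerprint together take $(J+1)\ell\le(1-c\eps)b$ bits. The classes and the perfect hash functions add $O(\log J)\le\eps b$ bits per key. There are $O(1+n/k)=O(w)$ chunks, which add $O(w^2)=o(m)$ bits. So the filter occupies at most
\[
\frac{n}{1-3\eps}\bigl(1-(c-1)\eps\bigr)b+o(m)\ \le\ \bigl(1-(c-4)\eps\bigr)m+o(m)
\]
bits. We choose $c$ so that the remaining RAM holds the $O(k)$ words used elsewhere.

\paragraph{Online event detection.}
When a key $y$ arrives, we inspect its slot. If the slot is on, has class $j$, and stores the fingerprint $\mathrm{fp}_j(y)$, we decrement its countdown. A countdown that reaches zero raises an \defn{alarm}. We then read the owner $x$ from disk and query its count. We report an event if $x=y$ and the count is $T$. In any case we arm the slot again.

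\paragraph{Correctness and I/O complexity.}

\begin{lemma}\label{lem:filter}
The countdown filter reports exactly the events of watched keys. The expected number of alarms is $O(n+N/\rho^J)$.
\end{lemma}

\begin{proof}
A countdown starts at no more than the owner's slack, and every occurrence of the owner decrements it. Hence, between steps, the countdown of a slot that is on lies between $1$ and the slack. The owner's event therefore raises an alarm. Every report is checked against the true key and count.

An alarm in class $J$ follows $\rho^J$ decrements, so there are at most $N/\rho^J$ such alarms.

Now let $j<J$. Call a decrement \emph{foreign} if the arriving key is not the owner. In class $j$ the countdown starts equal to the slack. So the slack at the alarm equals the number of foreign decrements since the slot was armed. If this number is below $\rho^j$, the owner leaves class $j$ for good, because slack never increases. This happens at most once per watched key.

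Every other alarm in class $j$ uses up at least $\rho^j$ foreign decrements. Each of them occurs at a step where the arriving key differs from the owner of its slot and collides with it under $\mathrm{fp}_j$. The pair of keys involved in a step does not depend on the fingerprints. So the expected number of such steps is at most $N\rho^{j-J}$, and they cause at most $N/\rho^J$ alarms in expectation.

Summing over the classes gives at most $Jn/(1-3\eps)+(J+1)N/\rho^J$ expected alarms.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:assume}. For every constant $\eta>0$, the OEDP has a Las Vegas algorithm of cost $O\bigl(\min\{1,\ F(\lambda)+2^{-(1-\eta)b}\}\bigr)$.
\end{theorem}

\begin{proof}
A hash table on disk has cost $O(1)$, which also settles the case $b<b_0$. Theorem~\ref{thm:det} covers $b\ge3w$. Otherwise we use the watch list, the countdown filter, and a count store with $\tau=\min\{T,B^2,\rho^J\}$.

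By Lemmas~\ref{lem:watch} and~\ref{lem:filter}, the algorithm is always correct and makes $O(N/\tau)$ queries in expectation. Only watched or pinned keys are queried, and there are $O(n)$ of them. By Lemma~\ref{lem:store}, the cost is $O((1/B+1/\tau)H_\tau)$. This also covers the work between epochs and the reading of owners. If $\tau\in\{T,B^2\}$, the cost is $O(F(\lambda))$.

Suppose that $\tau=\rho^J$. If $\tau\le\sqrt B$ or $\tau\ge B^{1+\eps}$, then $H_\tau=O(1)$. Otherwise $1/B\le\tau^{-(1-\eps)}$ and $H_\tau=O(\log B)=O(\tau^\eps)$. In both cases the cost is $O(1/B+\tau^{-(1-2\eps)})$. Finally,
\[
\log\tau=J\ell\ge\bigl(1-(c+1)\eps\bigr)b-J,
\]
so any sufficiently small $\eps\le\eta/(c+3)$ gives the theorem.
\end{proof}

\paragraph{Summary.}
Theorems~\ref{thm:det} and~\ref{thm:upper} prove Result~\ref{res:upper}. A key with large slack can absorb many collisions, so a short fingerprint suffices. A key with small slack needs a long fingerprint, but its countdown is short.

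\section{Lower Bounds From the Size of RAM}\label{sec:ram}

\paragraph{Model.}
The disk consists of blocks of $Bw$ bits with $w$-bit addresses. A \defn{probe} reads one block and may overwrite it. The algorithm carries $m$ bits of RAM from one item to the next. Computation, the current step number and a random tape are free.

To bound the cost of Las Vegas algorithms, we fix the tape and analyze the resulting deterministic algorithm on a random stream. This algorithm is correct on \emph{every} stream. Streams shorter than $N$ are padded arbitrarily. Note that $O(N)$ independent uniform keys are distinct with probability $1-o(1)$, since $2^w\ge N^3$.

\begin{lemma}\label{lem:list}
Let $Y$ be a sequence of $s$ independent uniform keys. Fix a family of at most $2^v$ sets, each of at most $N$ keys. The probability that some set of the family contains at least $\kappa$ entries of $Y$ is at most $2^{v+s-2\kappa w/3}$.
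\end{lemma}

\begin{proof}
An entry lies in a given set with probability at most $N/2^w\le2^{-2w/3}$. Take a union bound over the sets and over the at most $2^s$ choices of entries.
\end{proof}

\paragraph{Recording keys and confirming events.}

\begin{lemma}\label{lem:basic}
Every Las Vegas algorithm has cost $\Omega(1/B+1/T)$.
\end{lemma}

\begin{proof}
Begin the stream with a sequence $Y$ of $s=\lfloor N/2\rfloor$ independent uniform keys.

If these items cause at most $s/(8B)$ probes, then RAM and the probed blocks, with their addresses, can be described in $sw/3$ bits. Here we use $N\ge c_0M$. This description determines the set of keys in $Y$: they are the keys for which $T-1$ further copies produce a report, provided the entries of $Y$ are distinct. By Lemma~\ref{lem:list} with $\kappa=s$, so few probes occur with probability $o(1)$. This gives $\Omega(1/B)$.

Continue with $\lceil N/(4T)\rceil$ bursts. Each consists of $T-1$ copies of an independent uniform entry of $Y$. Fix a burst. For each RAM content $\sigma$ reachable at its start, let $K_\sigma$ be the set of keys whose $T-1$ copies would produce a report without a probe. These keys occur in every prefix that leads to $\sigma$, so $|K_\sigma|\le N$.

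By Lemma~\ref{lem:list} with $v=m$, with probability $1-o(1)$ every $K_\sigma$ contains fewer than $s/4$ entries of $Y$. Earlier bursts have used at most $s/3$ entries. So with constant probability the key of this burst has count $1$ and lies outside $K_\sigma$ for the actual $\sigma$. The burst then contains an event and forces a probe. This gives $\Omega(1/T)$.
\end{proof}

\paragraph{Small thresholds.}

\begin{lemma}\label{lem:small}
Every Las Vegas algorithm has cost $\Omega(2^{-b}/(1+b))$. If $\phi\le1/(5M)$, every deterministic algorithm has cost $\Omega(1)$.
\end{lemma}

\begin{proof}
Let $X$ consist of $s$ independent uniform keys, and begin the stream with $T-1$ copies of each. For a later step $t$ and a RAM content $\sigma$, let $A_{t,\sigma}$ be the set of keys whose arrival causes a probe or a report. As long as every key of $X$ has count $T-1$, the actual RAM content satisfies $X\subseteq A_{t,\sigma}$. On the other hand, for fixed $t$ and $\theta$,
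\begin{equation}\label{eq:filter}
\Pr\bigl[\exists\sigma:\ |A_{t,\sigma}|\le\theta2^w\text{ and }X\subseteq A_{t,\sigma}\bigr]\le2^m\theta^s .
\end{equation}

For the first statement we may assume $b<\log T$, by Lemma~\ref{lem:basic}. Then $n=m/b\ge3M\ge4+b$. Put
\[
\beta=\frac1{4+b},\qquad s=\lfloor(1-\beta)n\rfloor\ge(1-2\beta)n,\qquad \theta=2^{-(m+1)/s}.
\]
We have $(m+1)/s\le(b+1/n)(1+4\beta)\le b+5$, so $\theta\ge2^{-b-5}\ge1/(32N)$.

Fill the remaining steps, at least $\beta N$ of them, with independent uniform keys. At any such step $t$, \eqref{eq:filter} shows that the actual set $A_{t,\sigma}$ has density above $\theta$ with probability at least $1/2-o(1)$. The step is an event with probability at most $N/2^w=o(\theta)$. So it causes a probe with probability $\Omega(\theta)$, and the cost is $\Omega(\beta\theta)$.

For the second statement, $n\ge5M$. Take $s=\lfloor n/2\rfloor\ge2M+2$ and $\theta=2^{-w/2}$. The sum of~\eqref{eq:filter} over all $t$ is at most $N2^{-w}=o(1)$. Hence some $X$ with distinct keys is contained in no set $A_{t,\sigma}$ of size at most $2^{w/2}$. Since $2^{w/2}>N$, at each remaining step we can present a key of the actual $A_{t,\sigma}$ that has not yet occurred. This is not an event, so it causes a probe. There are at least $N/2$ such steps.
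\end{proof}

\section{Lower Bounds From Many Time Scales}\label{sec:scales}

In this section we prove the lower bound $\Omega(F(\lambda w))$ for $b\ge1$. Let
\[
\mu=\min\{B,T\},\qquad r=\lceil\lambda w\rceil^{10},\qquad h=\Bigl\lfloor\log_r\frac N{2m}\Bigr\rfloor .
\]
Then $F(\lambda w)=O(\max\{1,h\}/\mu)$. By Lemma~\ref{lem:basic} we may assume $h\ge1$, and it suffices to find $\Omega(hN/\mu)$ expected probes. Since $r\le N/(2m)=T/(2b)$ and $\mu\ge T/\lambda$, we have
\begin{equation}\label{eq:params}
\lambda w^{10}\le r\le T,\qquad \mu\ge w^{10},\qquad h\le w/3 .
\end{equation}

\paragraph{Layout of the stream.}
A \defn{group} is a sequence of $g$ consecutive positions, where $g=2T$ if $T\le B$ and $g=w$ if $T>B$. A level-$0$ \defn{segment} consists of $a_0/g$ groups. For $1\le i\le h$, a level-$i$ segment consists of $r$ segments of level $i-1$, its \defn{children}. When $T>B$, it also ends with a test phase, described later.

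Thus the groups of a level-$i$ segment have $a_i=a_0r^i$ positions. Let $a_0$ be the largest multiple of $g$ for which $a_h\le N/2$. Since $g\le m\le N/(2r^h)$, we have $a_0\ge m/2$ and $a_h\ge N/4$. The stream is one segment of level $h$.

\paragraph{Levels of probes.}
We use the information-transfer accounting of P\u{a}tra\c{s}cu and Demaine~\cite{PD}. A probe has \defn{level} $i$ if the smallest segment containing both it and the previous probe to the same block has level $i$. A probe has at most one level. So it suffices to find $\Omega(N/\mu)$ expected probes of each level $i\in\{1,\dots,h\}$.

A level-$i$ segment is \defn{light} if at most $w^2a_i/\mu$ probes occur in it. We may assume that the expected total number of probes is at most $wN/\mu$, since otherwise we are done. Then at each level the expected fraction of segments that are not light is at most $4/w=o(1)$. The next two lemmas are stated under these assumptions. In their proofs we fix $i$ and write $a=a_{i-1}$.

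\subsection{Thresholds up to the block size}

Let $T\le B$. Each group consists of $T$ independent uniform keys, called \defn{singles}, followed by a \defn{burst} of $T$ copies of another independent uniform key.

\begin{lemma}\label{lem:below}
If $T\le B$, the expected number of level-$i$ probes is $\Omega(N/T)$.
\end{lemma}

\begin{proof}
Fix a level-$i$ segment $P$, a child $C$ with at least $r/2$ earlier siblings, and a burst in $C$. Condition on the stream before $P$. The earlier siblings contain at least $ra/4$ singles.

Just before the burst, form a message that lists RAM, the addresses probed in the earlier siblings, and the addresses and current contents of the blocks probed so far in $C$. If $P$ and $C$ are light, its length is
\[
O\bigl(m+w^3ra/T+w^3aB/T\bigr)\le ra/8
\]
bits, by~\eqref{eq:params} and $m\le2a$.

Let $G$ be the set of keys for which the burst would make no level-$i$ probe and would end with a report. The message determines $G$, because it lets us simulate the burst until its first level-$i$ probe. Indeed, a block already probed in $C$ has known contents. A probe to any other block used by the earlier siblings has level $i$. All remaining blocks are unchanged since $P$ began.

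By correctness, no key of $G$ has occurred before. A fixed set of density at least $1/2$ avoids all the singles of the earlier siblings with probability at most $2^{-ra/4}$. By a union bound over messages, the probability that the message has at most $ra/8$ bits and $G$ has density at least $1/2$ is $o(1)$.

The key of the burst is independent of $G$. If it is new and outside $G$, the burst makes a level-$i$ probe. This has probability at least
\[
1/2-o(1)-\Pr[P\text{ or }C\text{ is not light}].
\]
At least a third of the $a_h/(2T)$ bursts lie in such a child $C$. Summing over them proves the lemma.
\end{proof}

\subsection{Thresholds above the block size}

Let $T>B$. Each level-$i$ segment, for $1\le i\le h$, has its own \defn{pool}, an array of $w^5a_{i-1}$ independent uniform keys.

In each group we choose $h$ distinct positions uniformly at random, one for each level. In the position for level $i$ we \defn{plant} an entry of the pool of the enclosing level-$i$ segment, with an independent uniform index. The other positions receive independent uniform \defn{noise} keys.

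The test phase of a level-$i$ segment consists of $\lfloor a_i/(wT)\rfloor$ \defn{tests}. A test is $T$ copies of an entry of the segment's pool, again with an independent uniform index. The length of the stream is at most $a_h(1+h/w)\le N$.

The idea is that a child sees too little of its parent's pool to tell the planted keys from noise. To confirm the counts of the tested keys, the algorithm must later read back a constant fraction of the child's volume.

\begin{lemma}\label{lem:above}
If $T>B$, the expected number of level-$i$ probes is $\Omega(N/B)$.
\end{lemma}

\begin{proof}
Fix a level-$i$ segment $P$ with pool $X$, and a child $C$ of $P$. Put
\[
p=w^5a,\qquad \nu=a/w,\qquad u=w^2a/B,\qquad \xi=2^{-11}.
\]
The pool has $p$ entries. The child has $\nu$ groups, and it makes at most $u$ probes if it is light. Let $Z^*$ be the set of blocks probed in $C$. Let $R^*\subseteq Z^*$ consist of those probed again after $C$ and before $P$ ends. We will show that
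\begin{equation}\label{eq:goal}
\Pr\bigl[C\text{ is light and }|R^*|\le\xi a/B\bigr]=o(1).
\end{equation}
For each block of $R^*$, the first probe after $C$ has level $i$. These probes are distinct for different children. There are $a_h/a$ segments of level $i-1$, so~\eqref{eq:goal} implies the lemma.

\medskip\noindent\emph{Trials and descriptions.}
Condition on all random choices except the pool $X$, the test indices of $P$, and the following choices in the groups of $C$: the level-$i$ indices $I_1,\dots,I_\nu$, the level-$i$ positions $\pi_1,\dots,\pi_\nu$, and the noise keys. We call these choices in $C$ the \defn{trial}.

In each group of $C$, there are $w-h+1\ge w/2$ positions not taken by other levels. We call them \defn{free}; the position $\pi_j$ is uniform among those of group $j$. Let $Y$ be the sequence of keys in all free positions. The input during $C$ is a function of $Y$, and the algorithm's state at the start of $C$ is a function of $X$.

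A \defn{description} $D$ consists of a RAM content, a set $Z$ of at most $u$ addresses, contents for these blocks, and a subset $R\subseteq Z$ with $|R|\le\xi a/B$. There are $2^{O(w^3a)}$ descriptions.

Given $D$ and any $Y$, run the algorithm through $C$, starting from the described RAM and blocks. Call $Y$ \defn{admissible} if this run probes only addresses in $Z$. Its \defn{outcome} is then the final content of RAM and of the blocks in $R$. An outcome has at most $m+\xi aw\le2\xi aw$ bits.

For admissible $Y$, let $K_D(Y)$ be the set of keys that occur in \emph{every} admissible sequence with the same outcome as $Y$. For other $Y$, let $K_D(Y)=\emptyset$. We say that $D$ \defn{wins} the trial if
\[
\bigl|\{I_j:\ 1\le j\le\nu,\ X[I_j]\notin K_D(Y)\}\bigr|<\nu/4 .
\]

\begin{claim}\label{cl:one}
Fix $D$. Fix the values of at most $p/w$ entries of $X$, and let the other entries be independent and uniform. Then $D$ wins a random trial with probability at most $2^{-\nu}$.
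\end{claim}

\begin{proof}
Call group $j$ \emph{fresh} if entry $I_j$ is not fixed and no other group of $C$ has the same index. Suppose more than $\nu/4$ groups are not fresh. Then more than $\nu/8$ of the indices hit a fixed entry or repeat an earlier index. Given the earlier indices, each does so with probability at most $2/w$. So this case has probability at most $2^\nu(2/w)^{\nu/8}\le2^{-2\nu}$.

Condition on indices with at least $3\nu/4$ fresh groups, and on the contents of the other groups. The keys in the free positions of the fresh groups are now independent and uniform. They are also independent of the positions $\pi_j$ of those groups.

There are at most $2^{2\xi aw}$ nonempty sets $K_D(Y)$, each of at most $a$ keys. By Lemma~\ref{lem:list}, the probability that $K_D(Y)$ contains the keys of at least $6\xi a$ free positions of fresh groups is at most $2^{a-2\xi aw}\le2^{-2\nu}$.

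Otherwise, condition on $Y$ as well. The positions $\pi_j$ of the fresh groups are still independent and uniform. The expected number of them that hold a key of $K_D(Y)$ is at most $6\xi a/(w/2)=12\xi\nu$. By the Chernoff bound, at least $\nu/2$ of them do so with probability at most $(24e\xi)^{\nu/2}\le2^{-2\nu}$. If fewer do, then at least $\nu/4$ fresh groups have $X[I_j]\notin K_D(Y)$, and $D$ does not win. In total, $D$ wins with probability at most $3\cdot2^{-2\nu}\le2^{-\nu}$.
\end{proof}

The actual description depends on the pool and on the trial, so Claim~\ref{cl:one} does not apply to it directly. To remove the dependence on the pool, we use the repetition argument known from concentration bounds and from lower bounds against advice~\cite{IK,CGLQ}. Call a description \defn{true} if its RAM and block contents agree with the algorithm's state at the start of $C$.

\begin{claim}\label{cl:all}
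With probability $1-o(1)$, no true description wins the trial.
\end{claim}

\begin{proof}
For fixed $D$, let $\psi_D(X)$ be the probability that $D$ wins a random trial on pool $X$. Perform $z=w^5$ independent trials on the same random pool. Together they inspect at most $z\nu=p/w$ entries. Given the earlier trials and the entries they inspected, the other entries are still independent and uniform. So Claim~\ref{cl:one} applies to each trial in turn, and $\mathbb E[\psi_D(X)^z]\le2^{-\nu z}$. By Markov's inequality,
\[
\Pr\bigl[\psi_D(X)\ge2^{-\nu/2}\bigr]\le2^{-\nu z/2}=2^{-w^4a/2}.
\]
There are $2^{O(w^3a)}$ descriptions. Hence, with probability $1-o(1)$, the pool satisfies $\psi_D(X)<2^{-\nu/2}$ for all $D$.

Fix such a pool. This fixes the state at the start of $C$, so a true description is determined by $Z$ and $R$. The number of true descriptions is therefore $2^{O(wu)}$, which is $2^{o(\nu)}$ because $B\ge w^{10}$. A union bound over them proves the claim.
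\end{proof}

\noindent\emph{The tests.}
Fix a pool and a trial for which $C$ is light and no true description wins. There are at most $2^u$ true descriptions $D$ with $Z=Z^*$. For each of them, at least $\nu/4$ pool indices hold a key that occurs in $Y$ but is not in $K_D(Y)$.

A test picks one of these indices with probability at least $\nu/(4p)=1/(4w^6)$. By~\eqref{eq:params} and $a\ge B$, the number of tests is $\lfloor ra/(wT)\rfloor\ge w^9a/(2B)$. So they all miss with probability at most $e^{-wu/8}$. As $2^ue^{-wu/8}=o(1)$, the following holds with probability $1-o(1)$:
\begin{enumerate}
\item[(i)] for every true $D$ with $Z=Z^*$, some key tested by $P$ occurs in $Y$ and is not in $K_D(Y)$.
\end{enumerate}

Now drop all conditioning. There are $O(N)$ pool entries and noise keys in the whole construction, so they are distinct with probability $1-o(1)$. The number of times a given entry of $X$ is planted is binomial with mean $ra/(wp)=r/w^6\le T/w^6$. It reaches $T$ with probability at most $2^{-T}\le2^{-w}$. Since $p\le N$, with probability $1-o(1)$:
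\begin{enumerate}
\item[(ii)] every key of $X$ has count below $T$ when the test phase of $P$ begins.
\end{enumerate}

\noindent\emph{The contradiction.}
Suppose that $C$ is light, $|R^*|\le\xi a/B$, and (i) and (ii) hold. Apply (i) to the true description with $Z=Z^*$ and $R=R^*$. We obtain a tested key $x$ that occurs in $Y$, and an admissible sequence $Y'$ that has the same outcome as $Y$ but does not contain $x$.

Replace $Y$ by $Y'$ and leave the rest of the stream unchanged. At the end of $C$, the two executions agree on RAM and on every block outside $Z^*\setminus R^*$. The original execution probes no block of $Z^*\setminus R^*$ during the rest of $P$. So the two executions make the same reports from the end of $C$ to the end of $P$.

By (ii), the $T$th occurrence of $x$ in the original stream lies in the test phase of $P$, and it is reported. At that step, the count of $x$ in the modified stream is below $T$. The modified execution thus reports a step that is not an event, which is impossible. This proves~\eqref{eq:goal}.
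\end{proof}

\subsection{Combining the bounds}

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:assume}. Every Las Vegas algorithm for the OEDP has cost
$\Omega\bigl(\min\{1,\ F(\lambda w)+2^{-b}/(1+b)\}\bigr)$.
\end{theorem}

\begin{proof}
If $b<1$, Lemma~\ref{lem:small} gives $\Omega(1)$. If $b\ge1$, it gives the exponential term. The term $F(\lambda w)$ follows from Lemma~\ref{lem:basic} when $h\le0$. When $h\ge1$, it follows by summing Lemma~\ref{lem:below} or Lemma~\ref{lem:above} over the levels.
\end{proof}

Theorem~\ref{thm:lower} and Lemma~\ref{lem:small} prove Result~\ref{res:lower}.

\begin{proof}[Proof of Result~\ref{res:sharp}]
If $b\ge1$, then $N/M\le Tw\le TB$. In case (a), $b\ge(1+\delta)\log\mu\ge1$ and $\lambda\ge(TB)^{\Omega(1)}$, so $F(\lambda)=O(1/\mu)$. Apply Theorem~\ref{thm:upper} with $1-\eta=1/(1+\delta)$, and use Lemma~\ref{lem:basic} for the lower bound. Case (b) is Lemma~\ref{lem:small} with $b\le(1-\delta)\log\mu$.

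In case (c), the two conditions are necessary by Lemmas~\ref{lem:basic} and~\ref{lem:small}. Conversely, suppose $T\to\infty$ and $b\to\infty$. Then $\mu\to\infty$. If $T\le\sqrt B$ or $T\ge B^2$, we have $F(\lambda)=O(1/\mu)$ as above. Otherwise $\log(N/M)\le\log(TB)=O(\log\mu)$, so $F(\lambda)=O((\log\mu)/\mu)$. Theorem~\ref{thm:upper} gives cost $o(1)$.
\end{proof}

\section{Conclusion}

Under~\eqref{eq:assume}, the smallest threshold that can be monitored cheaply depends on the number of words of RAM for deterministic algorithms, and on the number of bits for Las Vegas algorithms. Above that threshold, the cost is $\Theta(1/B+1/T)$ whenever $T$ and $B$ are polynomially separated. When $T$ is close to $B$, an extra factor $\Omega(\log_{\lambda w}(N/M))$ is unavoidable.

Two gaps remain between our Las Vegas bounds: the factor $1+\log_\lambda w$, and the factor $1-\eta$ in the exponent. Our lower bounds use the requirement that the algorithm never errs. We do not know whether they hold when a small probability of error is allowed.

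\begin{thebibliography}{99}\small

\bibitem{Merge} P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei, and K.~Yi. Mergeable summaries. \emph{ACM Trans. Database Syst.}, 38(4), 2013.

\bibitem{AV} A.~Aggarwal and J.~S. Vitter. The input/output complexity of sorting and related problems. \emph{Commun. ACM}, 31(9):1116--1127, 1988.

\bibitem{OEDP} M.~A. Bender, J.~W. Berry, M.~Farach-Colton, R.~Johnson, T.~M. Kroeger, P.~Pandey, C.~A. Phillips, and S.~Singh. The online event-detection problem. arXiv:1812.09824, 2018.

\bibitem{Bloom} B.~H. Bloom. Space/time trade-offs in hash coding with allowable errors. \emph{Commun. ACM}, 13(7):422--426, 1970.

\bibitem{BFPRT} M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan. Time bounds for selection. \emph{J. Comput. Syst. Sci.}, 7(4):448--461, 1973.

\bibitem{BF} G.~S. Brodal and R.~Fagerberg. Lower bounds for external memory dictionaries. In \emph{SODA}, 2003.

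\bibitem{CFGMW} L.~Carter, R.~Floyd, J.~Gill, G.~Markowsky, and M.~Wegman. Exact and approximate membership testers. In \emph{STOC}, 1978.

\bibitem{CW} J.~L. Carter and M.~N. Wegman. Universal classes of hash functions. \emph{J. Comput. Syst. Sci.}, 18:143--154, 1979.

\bibitem{CGLQ} K.-M. Chung, S.~Guo, Q.~Liu, and L.~Qian. Tight quantum time-space tradeoffs for function inversion. In \emph{FOCS}, 2020.

\bibitem{CFS} A.~Conway, M.~Farach-Colton, and P.~Shilane. Optimal hashing in external memory. In \emph{ICALP}, 2018.

\bibitem{FS} M.~L. Fredman and M.~E. Saks. The cell probe complexity of dynamic data structures. In \emph{STOC}, 1989.

\bibitem{HT} T.~Hagerup and T.~Tholey. Efficient minimal perfect hashing in nearly minimal space. In \emph{STACS}, 2001.

\bibitem{IP} J.~Iacono and M.~P\u{a}tra\c{s}cu. Using hashing to solve the dictionary problem (in external memory). In \emph{SODA}, 2012. arXiv:1104.2799.

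\bibitem{IK} R.~Impagliazzo and V.~Kabanets. Constructive proofs of concentration bounds. In \emph{APPROX/RANDOM}, 2010.

\bibitem{Stepped} H.~V. Jagadish, P.~P.~S. Narayan, S.~Seshadri, S.~Sudarshan, and R.~Kanneganti. Incremental organization for data recording and warehousing. In \emph{VLDB}, 1997.

\bibitem{KMR} R.~M. Karp, R.~Motwani, and P.~Raghavan. Deferred data structuring. \emph{SIAM J. Comput.}, 17(5):883--902, 1988.

\bibitem{MG} J.~Misra and D.~Gries. Finding repeated elements. \emph{Sci. Comput. Program.}, 2(2):143--152, 1982.

\bibitem{LSM} P.~O'Neil, E.~Cheng, D.~Gawlick, and E.~O'Neil. The log-structured merge-tree (LSM-tree). \emph{Acta Inform.}, 33(4):351--385, 1996.

\bibitem{SIGMOD} P.~Pandey, S.~Singh, M.~A. Bender, J.~W. Berry, M.~Farach-Colton, R.~Johnson, T.~M. Kroeger, and C.~A. Phillips. Timely reporting of heavy hitters using external memory. In \emph{SIGMOD}, 2020.

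\bibitem{PD} M.~P\u{a}tra\c{s}cu and E.~D. Demaine. Logarithmic lower bounds in the cell-probe model. \emph{SIAM J. Comput.}, 35(4):932--963, 2006.

\bibitem{RW} C.~M. Rysgaard and S.~Wild. Towards lazy B-trees. arXiv:2507.00277, 2025.

\bibitem{SIPM} D.~Shah, S.~Iyer, B.~Prabhakar, and N.~McKeown. Maintaining statistics counters in router line cards. \emph{IEEE Micro}, 22(1), 2002.

\bibitem{TODS} S.~Singh, P.~Pandey, M.~A. Bender, J.~W. Berry, M.~Farach-Colton, R.~Johnson, T.~M. Kroeger, and C.~A. Phillips. Timely reporting of heavy hitters using external memory. \emph{ACM Trans. Database Syst.}, 2021. doi:10.1145/3472392.

\bibitem{VZ} E.~Verbin and Q.~Zhang. The limits of buffering: a tight lower bound for dynamic membership in the external memory model. In \emph{STOC}, 2010.

\end{thebibliography}
\end{document}
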